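\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathsf M_t}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Rates for Low-Rank Friction on General Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R-iKFAD is an optimiser that damps the momentum of an $m\times n$ weight matrix with a rank-1 friction built from past momenta. Rajpal and Leimkuhler proved that, without linear damping, the energy of its continuous-time dynamics is of order $t^{-1}$ when the stabiliser $\eps$ is zero and of order $t^{-1/2}$ when it is positive. Their theorem requires a smooth, strongly convex objective, and its constants are not explicit. We prove the same two-sided rates for every convex function with a minimiser, with no smoothness, growth or coercivity assumption. We also determine the optimal asymptotic constants, which are independent of the objective and the initial data. For $\eps=0$, every limit point of $t\E(t)/(\alpha\mu)$ lies in $[\frac14,\frac94mn]$, and both endpoints are attained. At a nondegenerate minimiser the optimal interval is $[\frac23,mn]$. When the infimum is not attained, we give a necessary and sufficient condition for the rates to hold. Finally, a finite-time bound that is uniform in $\eps$ establishes the crossover between the two regimes.
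\end{abstract}

\section{Introduction}

Friction-adaptive optimisers regulate momentum through a damping coefficient driven by recent kinetic energy. KFAD~\cite{KLS} uses a single coefficient, and iKFAD~\cite{KRLS} uses one for each parameter. Rajpal and Leimkuhler~\cite{RL} applied the factorisation of Adafactor~\cite{SS} to the iKFAD friction. The resulting method, R-iKFAD, stores $m+n$ friction variables for an $m\times n$ layer, and its recommended form has no linear damping.

Theorem~3 of~\cite{RL} describes this form when the objective is strongly convex, has a locally Lipschitz gradient and is $C^2$ near its minimiser. The energy then lies between two multiples of $(1+t)^{-1}$ if the stabiliser vanishes, and between two multiples of $(1+t)^{-1/2}$ otherwise. The proof passes to the linearised oscillator by compactness. It therefore needs a positive definite Hessian, and its constants depend on the solution in an unspecified way. The prefactors, and the crossover between the two exponents, are studied there by formal averaging and by simulation.

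We show that the exponents do not depend on curvature, and we identify exactly the convex objectives for which they hold. We also find the best possible prefactors and prove the crossover. With zero stabiliser the worst-case prefactor is linear in $mn$, and it is no larger than that of the uncompressed method.

\section{Methodology: R-iKFAD for Convex Objectives}

Let $f:\mathbb R^{m\times n}\to\mathbb R$ be convex, with $f_*=\inf f>-\infty$. Fix $\alpha,\mu>0$ and a stabiliser $\eps\ge0$, written $\eps_{\mathrm{stab}}$ in~\cite{RL}. The dynamics without linear damping are
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot X&=P, &\qquad \dot R_i&=\frac1\mu\sum_jP_{ij}^2-\alpha R_i,\\
\dot P&=-G-\tilde\xi\odot P, & \dot C_j&=\frac1\mu\sum_iP_{ij}^2-\alpha C_j,
\end{aligned}
\end{equation}
where $G(t)\in\partial f(X(t))$, $\odot$ is the entrywise product, and
\[
\tilde\xi_{ij}=\frac{R_iC_j}{s+\eps},\qquad s=\sum_iR_i .
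\]
We put $\tilde\xi=0$ if $s+\eps=0$. For differentiable $f$ this is the system of~\cite{RL} with $\gamma=0$.

A \emph{solution} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies \eqref{eq:sys} almost everywhere and has $R(0),C(0)\ge0$. Our results apply to every solution, so uniqueness is not needed. If $\eps>0$ or $R(0)=C(0)=0$, local solutions exist by the existence theorem for upper semicontinuous inclusions with nonempty compact convex values~\cite{Fi}. (In the second case, replacing $s$ by the equal quantity $\max\{\sum_iR_i,\sum_jC_j\}$ makes the friction continuous.) They are global by the bounds of Appendix~\ref{app:basic}.

With $|\cdot|$ the Frobenius norm, the energy is
\[
\E(t)=f(X(t))-f_*+\tfrac12|P(t)|^2 .
\]
We assume throughout that $\E(0)>0$, since otherwise $\E\equiv0$. To treat the two regimes together, set
\[
(p,q,\Lambda)=
\begin{cases}
(2,\;1,\;\alpha\mu)&\text{if }\eps=0,\\
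(3,\;\tfrac12,\;\alpha^2\mu^2\eps)&\text{if }\eps>0,
\end{cases}
\qquad\text{so that }q=\frac1{p-1}.
\]

\section{Theoretical Results}

We state four theorems, all proved in Appendix~\ref{app:proofs}. The first is the main result.

\begin{theorem}[Sharp rates for convex objectives]\label{thm:main}
Let $f$ be convex and have a minimiser. Every solution satisfies
\begin{align*}
\frac{\alpha\mu}4&\le\liminf_{t\to\infty}t\,\E(t)\le\limsup_{t\to\infty}t\,\E(t)\le\frac94\,mn\,\alpha\mu&&\text{if }\eps=0,\\
\frac{\alpha\mu}4\sqrt\eps&\le\liminf_{t\to\infty}\sqrt t\,\E(t)\le\limsup_{t\to\infty}\sqrt t\,\E(t)\le\frac{3\sqrt3}4\,\alpha\mu\sqrt{mn\,\eps}&&\text{if }\eps>0.
\end{align*}
For all $m,n,\alpha,\mu,\eps$, the lower constant is attained as a limit by a solution with $f=0$, and the upper constant by a solution with $f(X)=\sum_{i,j}|X_{ij}|$.
\end{theorem}

The energy is continuous and positive, so it lies between two multiples of $(1+t)^{-q}$ for all $t\ge0$. Thus Theorem~\ref{thm:main} contains Theorem~3 of~\cite{RL}. The position need not converge in this generality: for $f=0$ it can escape to infinity. Under the hypotheses of~\cite{RL} the optimal intervals are smaller.

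\begin{theorem}[Sharp constants at a nondegenerate minimiser]\label{thm:nondeg}
Let $f$ be convex and $C^2$ near a minimiser $X^*$, with $\nabla^2f(X^*)$ positive definite. Every solution satisfies
\begin{align*}
\tfrac23\alpha\mu&\le\liminf_{t\to\infty}t\,\E(t)\le\limsup_{t\to\infty}t\,\E(t)\le mn\,\alpha\mu&&\text{if }\eps=0,\\
\alpha\mu\sqrt{\eps/5}&\le\liminf_{t\to\infty}\sqrt t\,\E(t)\le\limsup_{t\to\infty}\sqrt t\,\E(t)\le\alpha\mu\sqrt{mn\,\eps/2}&&\text{if }\eps>0.
\end{align*}
None of these constants can be improved. Indeed, let $f(X)=\frac12\omega^2|X|^2$ with $\omega>0$, and put $\nu=\alpha^2/(\alpha^2+4\omega^2)$. For $N=1$ and for $N=mn$ there is a solution with
\begin{equation}\label{eq:exact}
t\,\E(t)\to\frac{2N\alpha\mu}{2+\nu}\quad(\eps=0),\qquad
\sqrt t\,\E(t)\to\alpha\mu\sqrt{\frac{N\eps}{2+3\nu}}\quad(\eps>0).
\end{equation}
\end{theorem}

If $f$ has no minimiser, the rate is decided by the function
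\[
\psi(r)=\min_{|Z|\le r}f(Z)-f_* .
\]

\begin{theorem}[Characterisation of the rates]\label{thm:char}
Let $f$ be convex and bounded below. Along every solution, $\E(t)\to0$ and the lower bounds of Theorem~\ref{thm:main} hold. For $0<a\le q$,
\begin{equation}\label{eq:iff}
\E(t)=O(t^{-a})\quad\Longleftrightarrow\quad\psi(r)=O\bigl(r^{-2pa/(2p-1-a)}\bigr).
\end{equation}
In particular, $\E$ has exact order $t^{-q}$ if and only if $\psi(r)=O(r^{-2})$ when $\eps=0$, or $\psi(r)=O(r^{-2/3})$ when $\eps>0$. If this last condition holds with $o$ in place of $O$, then the upper bounds of Theorem~\ref{thm:main} hold as well.
\end{theorem}

The last case includes the logistic loss on strictly separable data, for which $\psi$ decays exponentially.

The experiments in~\cite{RL} use $\eps=10^{-16}$, so estimates that remain valid as $\eps\downarrow0$ are of particular interest.

\begin{theorem}[Finite-time bound and crossover]\label{thm:finite}
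Let $f$ be convex and have a minimiser, and let $R(0)=C(0)=0$. Suppose that
\[
\Delta=\sup\{\dist(Z,\operatorname{argmin}f):f(Z)\le f_*+\E(0)\}<\infty,
\]
and put $T_0=\Delta^2/(\alpha\mu)+\log(2mn)/\alpha$. There is an absolute constant $c_0$ such that, for all $\eps\ge0$ and $t>0$,
\begin{equation}\label{eq:finite}
\E(t)\le c_0\left[\frac{mn\,\alpha\mu}t+\alpha\mu\sqrt{\frac{mn\,\eps}t}+\E(0)\exp\Bigl(-\frac t{c_0T_0}\Bigr)\right].
\end{equation}
There are also $b,B>0$, depending only on $m,n,\alpha,\mu,\Delta,\E(0)$, such that for all $\eps\in[0,1]$ and $t\ge0$,
\begin{equation}\label{eq:cross}
b\left(\frac1{1+t}+\sqrt{\frac\eps{1+t}}\right)\le\E(t)\le B\left(\frac1{1+t}+\sqrt{\frac\eps{1+t}}\right).
\end{equation}
\end{theorem}

The exponent therefore changes at a time of order $1/\eps$, when the energy is of order $\eps$. This is the scale predicted formally in~\cite{RL}.

\subsection{Formal calculation of the constants}

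The following heuristic explains the constants and is not used in the proofs. Replace $P_{ij}^2$ by a time average $a_{ij}$, with row sums $r_i$, column sums $c_j$ and total $k$. At equilibrium of the factors, the energy is lost at the rate $\sum a_{ij}r_ic_j/[\alpha\mu(k+\alpha\mu\eps)]$. Every nonnegative matrix satisfies
\begin{equation}\label{eq:awm}
\frac{k^3}{mn}\le\sum_{i,j}a_{ij}r_ic_j\le k^3,
\end{equation}
where the first inequality is due to Atkinson, Watterson and Moran~\cite{AWM}. For small $k$ the loss is thus between $k^p/(mn\Lambda)$ and $k^p/\Lambda$. The virial relation for a convex potential suggests $\frac23\E\le k\le2\E$, and the two extremes give the constants of Theorem~\ref{thm:main}.

A proof must overcome two obstacles. First, the factors need not approach equilibrium relative to the energy, as the term $\nu$ in \eqref{eq:exact} shows. We prove a version of \eqref{eq:awm} in which the effect of their memory is an exact time derivative. Second, $X$ may be unbounded, and the errors in the usual virial relation are then as large as its main term. We make them smaller by measuring $X$ from a translate of the recession cone of $f$.

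\subsection{Comparison with reported numerics}

For a quadratic with $m=3$ and $n=2$, the mean values reported in~\cite{RL} are $4.69$ for $t\E/(\alpha\mu)$ and $2.31$ for $\sqrt t\,\E/(\alpha\mu\sqrt{\eps/2})$. The upper constants of Theorem~\ref{thm:nondeg} are $6$ and $\sqrt6\approx2.45$. For the scalar system the reported values are $0.909$ and $0.884$, while the averaging calculation of~\cite{RL} predicts $1$. Formula \eqref{eq:exact} shows that the true limits are below $1$. For example, $\omega=\alpha$ gives $10/11\approx0.909$ and $\sqrt{10/13}\approx0.877$. These finite-time figures serve only as a consistency check.

\subsection{Related Work: Vanishing Damping and Matrix Inequalities}

The closest result is Theorem~3 of~\cite{RL}. From its proof we take the comparison argument for $s/\E$, the lower bound on $R_i$ and $C_j$ by the filter of a single entry, and the linearisation on windows of fixed length. Its dissipation estimate retains one entry of $P$, at the cost of a factor $(mn)^3$. The exponential rates in~\cite{KLS,KRLS} require positive linear damping.

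Nonlinear damping that depends on the current velocity has been studied by Abdelli, Anguiano and Haraux~\cite{AAH} for power-type potentials, by B\'arta~\cite{Ba} under gradient inequalities, and by Attouch, Bo\c t and Csetnek~\cite{ABC} in optimisation. Those models have neither memory nor a factored structure. The virial multiplier is standard for convex potentials with vanishing damping; see Cabot, Engler and Gadat~\cite{CEG}. Siegel and Wojtowytsch~\cite{SW} show that inertial dynamics can be arbitrarily slow when there is no minimiser, because the available energy limits the distance travelled. The forward implication in \eqref{eq:iff} rests on the same principle. Our proof of the dynamic form of \eqref{eq:awm} adapts the logarithmic method for Sidorenko-type inequalities, as developed by Li and Szegedy~\cite{LS}.

\section{Conclusion}

Without linear damping, R-iKFAD has the same decay exponent on every convex objective with a minimiser. The objective affects only the asymptotic prefactor, whose extreme values are given by Theorem~\ref{thm:main}. For $\eps=0$, the solutions that establish sharpness of the upper constants also solve the full iKFAD equations (Appendix~\ref{app:sharp}), so rank-1 compression does not increase the worst-case constant. All results concern the deterministic flow. We make no claim about the splitting scheme or about stochastic gradients.

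\appendix
\section{Convergence Analysis}\label{app:proofs}

Throughout, $f$ is convex and bounded below. Unless stated otherwise, $c$ is a positive constant that may depend on $f$, the parameters and the solution, but not on time, and it may change between occurrences. Write
\[
K=|P|^2,\qquad\bar s=\sum_jC_j,\qquad D=\sum_{i,j}\tilde\xi_{ij}P_{ij}^2,\qquad\|\tilde\xi\|_\infty=\max_{i,j}\tilde\xi_{ij}.
\]

\subsection{Dynamical properties and the lower bound}\label{app:basic}

The function $f\circ X$ is locally Lipschitz. Applying the subgradient inequality to forward and backward increments gives $(f\circ X)'=\langle G,P\rangle$ almost everywhere. The factors stay nonnegative by variation of constants. Hence
\begin{equation}\label{eq:basic}
\dot\E=-D\le0,\qquad\mu\dot s=K-\alpha\mu s,\qquad\mu\dot{\bar s}=K-\alpha\mu\bar s .
\end{equation}
Since $K\le2\E(0)$, both $s$ and $\bar s$ are bounded and Lipschitz. With $0/0=0$, we also have
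\begin{equation}\label{eq:xi}
\|\tilde\xi\|_\infty\le\frac{s\bar s}{s+\eps}\le\bar s,\qquad D\le2\|\tilde\xi\|_\infty\E,\qquad|\tilde\xi\odot P|^2\le\|\tilde\xi\|_\infty D .
\end{equation}
In particular $\E(t)>0$ for all $t$. Define
\[
\kappa=\frac K\E\in[0,2],\qquad y=\frac{\alpha\mu s}\E,\qquad\bar y=\frac{\alpha\mu\bar s}\E,\qquad J=\frac{\Lambda D}{\E^p},\qquad\M[g]=\frac1t\int_0^tg .
\]
Then
\begin{equation}\label{eq:y}
\dot y=\alpha(\kappa-y)+\frac D\E\,y,\qquad J\le\kappa\,\bar y\,y^{p-2},
\end{equation}
and $\bar y$ obeys the same equation as $y$. Integrating $(\E^{1-p})'=(p-1)J/\Lambda$ gives
\begin{equation}\label{eq:master}
\frac{\Lambda}{(p-1)\,t\,\E(t)^{p-1}}=\M[J]+O(1/t).
\end{equation}
The inequalities of Theorem~\ref{thm:main} therefore say that all limit points of $\M[J]$ lie in $[(2/3)^p/(mn),\,2^p]$. Those of Theorem~\ref{thm:nondeg} say that they lie in $[1/(mn),\,p-\frac12]$.

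\begin{lemma}[Tail estimates]\label{lem:tail}
As $t\to\infty$ we have $\|\tilde\xi\|_\infty\to0$, $\limsup y\le2$ and $\limsup\bar y\le2$. Moreover $\|\tilde\xi\|_\infty\le c\,\E^{p-1}$. There is $t_0\ge1$ such that, for $t\ge t_0$ and $e=\E(t)$,
\begin{equation}\label{eq:tail}
\frac1t\int_t^{2t}K\le c\Bigl(\frac et\Bigr)^{\frac1p},\qquad
\frac1t\int_t^{2t}|P|\le c\Bigl(\frac et\Bigr)^{\frac1{2p}},\qquad
\frac1t\int_t^{2t}|\tilde\xi\odot P|\le c\Bigl(\frac et\Bigr)^{1-\frac1{2p}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\dot z_{ij}=P_{ij}^2/\mu-\alpha z_{ij}$ with $z_{ij}(0)=0$, and put $w=(\sum z_{ij}^3)^{1/3}$. Then $R_i,C_j\ge z_{ij}$ and $w\le s$. If $P$ vanished identically, $X$ would be a minimiser and $\E(0)$ would be zero. Hence $\sum z_{ij}(t_0)>0$ for some $t_0\ge1$. The function $\mathrm e^{\alpha t}\sum z_{ij}$ is nondecreasing, and $s=\sum z_{ij}+s(0)\mathrm e^{-\alpha t}$, with the analogous formula for $\bar s$. For $t\ge t_0$ it follows that
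\[
s+\bar s\le cw,\qquad s+\eps\le cw^{3-p},\qquad\|\tilde\xi\|_\infty\le cw^{p-1}.
\]
Since $\sum z_{ij}^2P_{ij}^2=\mu w^2(\dot w+\alpha w)\ge0$, we obtain
\[
cD\ge w^{p-1}(\dot w+\alpha w),\qquad\text{and so}\qquad\int_t^\infty w^p\le c\bigl(\E(t)+w(t)^p\bigr).
\]
Thus the Lipschitz function $\bar s$ lies in $L^p$ and tends to zero. By \eqref{eq:xi}, $\|\tilde\xi\|_\infty\to0$ and $D/\E\to0$. Comparison in \eqref{eq:y} now gives $\limsup y\le2$ and $\limsup\bar y\le2$. In particular $w\le s\le c\E$ and $\|\tilde\xi\|_\infty\le c\E^{p-1}$. Since $\E$ is bounded, $\int_t^\infty w^p\le ce$.

By \eqref{eq:basic} and H\"older's inequality,
\[
\int_t^{2t}K\le\mu s(2t)+\alpha\mu\int_t^{2t}s\le ce+ct^{1-1/p}e^{1/p},\qquad
\int_t^{2t}\|\tilde\xi\|_\infty\le ct^{1/p}e^{1-1/p}.
\]
The first estimate in \eqref{eq:tail} follows because $e\le\E(0)$ and $t\ge1$. The other two follow from the Cauchy--Schwarz inequality, \eqref{eq:xi} and $\int_t^{2t}D\le e$.
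\end{proof}

Lemma~\ref{lem:tail} and \eqref{eq:y} give $\limsup J\le2^p$. By \eqref{eq:master}, this proves the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:char}.

\subsection{Virial and dissipation inequalities}

\begin{lemma}[Virial inequality]\label{lem:virial}
Let $S$ be a nonempty closed convex set on which $f\le f_*+\eta$, and let $\Pi_S$ be the projection onto $S$. Put $Y=X-\Pi_SX$ and $W=\langle Y,P\rangle$. Then $|W|\le|Y|\sqrt{2\E}$ and, almost everywhere,
\[
\dot W\le\tfrac32K-\E+\eta+|Y|\,|\tilde\xi\odot P| .
\]
\end{lemma}

\begin{proof}
The first bound follows from $K\le2\E$. The map $I-\Pi_S$ is $1$-Lipschitz, so $Y$ is Lipschitz and $\langle\dot Y,P\rangle\le K$. Convexity gives $-\langle G,Y\rangle\le f(\Pi_SX)-f(X)\le\eta-\E+K/2$. Insert these bounds in $\dot W=\langle\dot Y,P\rangle-\langle G,Y\rangle-\langle Y,\tilde\xi\odot P\rangle$.
\end{proof}

We shall use the recession cone $\mathcal K=\{V:f(Z+V)\le f(Z)\text{ for all }Z\}$. It is closed and convex, and it contains $0$.

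\begin{lemma}[Distance to the recession cone]\label{lem:cone}
For each $\delta>0$ there is $c_\delta$ such that $\dist(X(t),\mathcal K)\le\delta|X(t)|+c_\delta$ for all $t$. Consequently, for each $r\ge0$, Lemma~\ref{lem:virial} applies with
\begin{equation}\label{eq:cone}
\eta=\psi(r),\qquad|Y|\le r+\delta|X|+c_\delta .
\end{equation}
\end{lemma}

\begin{proof}
If the first assertion fails, there are points $X_\ell$ on the trajectory with $|X_\ell|\to\infty$ and $X_\ell/|X_\ell|\to V$, where $\dist(V,\mathcal K)\ge\delta$. The values $f(X_\ell)$ are bounded above. For any $Z$, continuity and convexity give
\[
f(Z+V)=\lim_{\ell\to\infty} f\Bigl(\Bigl(1-\frac1{|X_\ell|}\Bigr)Z+\frac{X_\ell}{|X_\ell|}\Bigr)\le f(Z).
\]
Thus $V\in\mathcal K$, a contradiction. For \eqref{eq:cone}, take $S=Z_r+\mathcal K$, where $Z_r$ minimises $f$ on the ball of radius $r$.
\end{proof}

The next lemma is the dynamic form of \eqref{eq:awm}. It uses only the equations for the factors.

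\begin{lemma}[Dissipation on a window]\label{lem:entropy}
For $k>0$ put
\[
\sigma=\frac k{\alpha\mu},\qquad\lambda=\frac{\sigma^2}{mn(\sigma+\eps)},\qquad\beta=\frac\eps{\sigma+\eps}.
\]
Suppose that $s,\bar s\le A\sigma$ on $[t,t+T]$, where $A\ge1$. Then, with $c_A$ depending only on $A$,
\[
\int_t^{t+T}D\ge\lambda\left[kT+(2+\beta)\int_t^{t+T}(K-k)-c_A\,k\,\frac{\log(2mn)}\alpha\right].
\]
\end{lemma}

\begin{proof}
Define the continuous function of time
\[
\Phi=\sum_i\int_0^{R_i}\log\frac{mv}\sigma\,dv+\sum_j\int_0^{C_j}\log\frac{nv}\sigma\,dv-\int_0^s\log\frac{v+\eps}{\sigma+\eps}\,dv .
\]
A factor that is positive remains positive. After removing finitely many times, we may therefore work on open intervals where each factor is either positive or identically zero. There $\Phi$ is $C^1$. If a factor vanishes on such an interval, so does the corresponding row or column of $P$, and we read its logarithmic terms below as zero.

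For positive factors,
\[
\frac{\tilde\xi_{ij}}\lambda=\frac{mR_i}\sigma\cdot\frac{nC_j}\sigma\cdot\frac{\sigma+\eps}{s+\eps}.
\]
The inequality $x\ge1+\log x$ gives $D\ge\lambda(K+\mathcal I)$, where $\mathcal I=\sum P_{ij}^2\log(\tilde\xi_{ij}/\lambda)$. Split the logarithm into its three parts and substitute
\[
\sum_jP_{ij}^2=\mu(\dot R_i+\alpha R_i),\qquad\sum_iP_{ij}^2=\mu(\dot C_j+\alpha C_j),\qquad K=\mu(\dot s+\alpha s).
\]
The result is the identity
\[
\mathcal I=\mu\dot\Phi+\alpha\mu\left[\sum_iR_i\log\frac{mR_i(\sigma+\eps)}{\sigma(s+\eps)}+\sum_jC_j\log\frac{nC_j}\sigma\right].
\]
Since $x\log(x/x')\ge x-x'$, the first sum is at least
\[
s-\frac{\sigma(s+\eps)}{\sigma+\eps}=\beta(s-\sigma),
\]
and the second is at least $\bar s-\sigma$. By \eqref{eq:basic}, $\alpha\mu(s-\sigma)=K-k-\mu\dot s$, and likewise for $\bar s$. Hence
\begin{equation}\label{eq:pointwise}
D\ge\lambda\Bigl[k+(2+\beta)(K-k)+\mu\frac d{dt}\bigl(\Phi-\beta s-\bar s\bigr)\Bigr].
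\end{equation}
By continuity of $\Phi$, this can be integrated across the removed times.

It remains to bound the boundary terms. The first sum in $\Phi$ equals $\sum_i(R_i\log(mR_i/\sigma)-R_i)$, which lies in $[-\sigma,A\sigma\log(mA)]$. The second lies in $[-\sigma,A\sigma\log(nA)]$. Since $|\log\frac{v+\eps}{\sigma+\eps}|\le|\log\frac v\sigma|$, the last integral has modulus at most $\sigma\int_0^A|\log v|\,dv$. Thus $|\Phi|+s+\bar s\le\frac12c_A\sigma\log(2mn)$ for a suitable $c_A$. As $\mu\sigma=k/\alpha$, integrating \eqref{eq:pointwise} proves the lemma.
\end{proof}

\begin{lemma}[From kinetic energy to dissipation]\label{lem:transfer}
If $\E\to0$ and $\liminf\M[\kappa]\ge\kappa_0>0$, then $\liminf\M[J]\ge\kappa_0^p/(mn)$.
\end{lemma}

\begin{proof}
Fix $T>0$ and let $t\to\infty$. Since $D/\E\to0$, we have $\E(u)/\E(t)\to1$ uniformly for $u\in[t,t+T]$. By Lemma~\ref{lem:tail}, Lemma~\ref{lem:entropy} applies for large $t$ with $k=\kappa_0\E(t)$ and $A=3/\kappa_0$. Here $2+\beta\to p$ and $\lambda=(1+o(1))k^{p-1}/(mn\Lambda)$. Therefore
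\[
\int_t^{t+T}J\ge\frac{\kappa_0^{p-1}}{mn}\left[\kappa_0T+p\int_t^{t+T}(\kappa-\kappa_0)-c\right]-o(1),
\]
with $c$ independent of $T$. Summing over consecutive windows gives $\liminf\M[J]\ge\kappa_0^{p-1}(\kappa_0-c/T)/(mn)$. Now let $T\to\infty$.
\end{proof}

\subsection{Algebraic rates for convex objectives}

\begin{proof}[Proof of Theorem~\ref{thm:char} and of the inequalities in Theorem~\ref{thm:main}]
The lower bounds were proved in Appendix~\ref{app:basic}. For $t\ge t_0$, integrate Lemma~\ref{lem:virial} over $[t,2t]$, and use \eqref{eq:tail} and the monotonicity of $\E$. With $e=\E(t)$ and $\rho=\max_{[t,2t]}|Y|$, this gives
\begin{equation}\label{eq:dyadic}
\E(2t)\le\eta+c\left[\Bigl(\frac et\Bigr)^{\frac1p}+\frac{\rho\sqrt e}t+\rho\Bigl(\frac et\Bigr)^{1-\frac1{2p}}\right],
\end{equation}
where $c$ does not depend on the set $S$.

\smallskip\emph{Convergence of the energy.}
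Summing the second estimate of \eqref{eq:tail} over dyadic intervals, with $e\le\E(0)$, gives $|X(t)|=O(t^{1-1/(2p)})$. For fixed $r$, \eqref{eq:cone} then gives $\rho=o(t^{1-1/(2p)})$. By \eqref{eq:dyadic}, $\limsup\E\le\psi(r)$. Letting $r\to\infty$ shows that $\E\to0$.

\smallskip\emph{Necessity in \eqref{eq:iff}.}
Fix $0<a\le q$ and put $\theta=1-(a+1)/(2p)$. Then $\frac12\le\theta<1$ and $a+2\theta-2\le0$, and the condition on $\psi$ reads $\psi(r)=O(r^{-a/\theta})$. If $\E=O(t^{-a})$, the same dyadic summation gives
\begin{equation}\label{eq:X}
\max_{[0,t]}|X|\le ct^\theta\qquad(t\ge1).
\end{equation}
Thus $\psi(ct^\theta)\le\E(t)=O(t^{-a})$, as required.

\smallskip\emph{Sufficiency in \eqref{eq:iff}.}
Suppose that $\psi(r)=O(r^{-a/\theta})$. Set
\[
t_\ell=2^\ell t_0,\qquad h_\ell=\bigl(t_\ell^a\E(t_\ell)\bigr)^{1/(2p)},\qquad x_\ell=t_\ell^{-\theta}\max_{[0,t_\ell]}|X| .
\]
Since $(\E(t_\ell)/t_\ell)^{1/(2p)}=h_\ell t_\ell^{\theta-1}$, the second estimate of \eqref{eq:tail} gives a constant $c_1\ge1$ with
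\[
x_{\ell+1}\le2^{-1/2}(x_\ell+c_1h_\ell).
\]
Take $r=t_\ell^\theta$ in \eqref{eq:cone}. Then $\eta\le ct_\ell^{-a}$ and $\rho\le t_\ell^\theta(1+c_\delta+2\delta x_{\ell+1})$. Multiplying \eqref{eq:dyadic} by $t_{\ell+1}^a$ and using $a+2\theta-2\le0$, we find
\[
h_{\ell+1}^{2p}\le c\Bigl[1+h_\ell^2+(1+c_\delta+2\delta x_{\ell+1})\bigl(h_\ell^p+h_\ell^{2p-1}\bigr)\Bigr].
\]
Let $B_\ell=\max\{1,x_\ell,4c_1h_\ell\}$. Since $\frac54\,2^{-1/2}<0.9$, the two recursions imply
\[
x_{\ell+1}\le0.9B_\ell,\qquad(4c_1h_{\ell+1})^{2p}\le c_2\delta B_\ell^{2p}+c_\delta'B_\ell^{2p-1},
\]
where $c_2$ is independent of $\delta$. Fix $\delta$ with $c_2\delta\le\frac12(0.9)^{2p}$. There is then a threshold $B_*$ such that $B_{\ell+1}\le0.9B_\ell$ whenever $B_\ell\ge B_*$. When $B_\ell<B_*$, the same inequalities bound $B_{\ell+1}$ by a fixed constant. Hence $(B_\ell)$ is bounded, and monotonicity gives $\E=O(t^{-a})$.

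\smallskip\emph{The sharp upper bound.}
Take $a=q$, so that $\theta=1-q/2$, and suppose that $\psi(r)=o(r^{-q/\theta})$. This holds in particular when $f$ has a minimiser. By the previous steps and Lemma~\ref{lem:tail}, estimate \eqref{eq:X} holds and
\[
c^{-1}u^{-q}\le\E(u)\le cu^{-q},\qquad\|\tilde\xi(u)\|_\infty\le c/u\qquad(u\ge1).
\]
Fix $\delta>0$. For given $t$, apply \eqref{eq:cone} on $[1,t]$ with $r=\delta t^\theta$. Then $\eta/\E(u)\le\eta/\E(t)\to0$ as $t\to\infty$, and $\rho:=\max_{[1,t]}|Y|\le c\delta t^\theta+c_\delta$. Lemma~\ref{lem:virial} and \eqref{eq:xi} give, for almost every $u\in[1,t]$,
\[
\frac d{du}\frac W\E=\frac{\dot W}\E+\frac{WD}{\E^2}\le\frac32\kappa-1+\frac\eta{\E(t)}+c\rho\,u^{q/2-1}.
\]
Also $|W|/\E\le c\rho\,t^{q/2}$ on $[1,t]$. Integrating and dividing by $t$ yields
\[
\tfrac32\M[\kappa]\ge1-c\rho\,t^{-\theta}-o(1)\ge1-c\delta-o(1),
\]
with $c$ independent of $\delta$. Thus $\liminf\M[\kappa]\ge\frac23$. Lemma~\ref{lem:transfer} and \eqref{eq:master} finish the proof.
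\end{proof}

\subsection{The nondegenerate case}

Multiply the equation in \eqref{eq:y} by $y^{p-1}$ and average. Since $y$ is bounded and $D/\E\to0$, every solution satisfies
\begin{equation}\label{eq:filter}
\M[\kappa y^{p-1}]=\M[y^p]+o(1).
\end{equation}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:nondeg}]
The minimiser is unique, so the sublevel sets of $f$ are bounded. As $\E\to0$, we have $X\to X^*$, and $|X-X^*|^2\le c\E$ for large $t$.

\smallskip\emph{Upper bound.}
Put $W=\langle X-X^*,P\rangle$. Taylor expansion gives $\langle\nabla f(X),X-X^*\rangle=2\E-K+o(\E)$. Hence $W/\E$ is bounded and has derivative $2\kappa-2+o(1)$. It follows that $\M[\kappa]\to1$, and Lemma~\ref{lem:transfer} gives $\liminf\M[J]\ge1/(mn)$.

\smallskip\emph{Lower bound.}
The difference $s-\bar s$ decays exponentially, while $\E$ has an algebraic lower bound. Thus $y-\bar y\to0$, and \eqref{eq:y} gives $J\le\kappa y^{p-1}+o(1)$. Combining \eqref{eq:filter} with Young's inequality $p\kappa y^{p-1}\le\kappa^p+(p-1)y^p$, we obtain
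\[
\M[J]\le\M[\kappa^p]+o(1).
\]
Fix $T>0$, and let $\omega_l^2$ be the eigenvalues of $H=\nabla^2f(X^*)$. The function $x(u)=(X(t+u)-X^*)/\sqrt{\E(t)}$ satisfies $\ddot x+Hx=o(1)$ uniformly on $[0,T]$ as $t\to\infty$. Its initial energy $\frac12\langle Hx(0),x(0)\rangle+\frac12|\dot x(0)|^2$ tends to $1$. Variation of constants in an orthonormal eigenbasis gives
\begin{equation}\label{eq:modes}
\kappa(t+u)=2\sum_l\pi_l\cos^2(\omega_lu+\phi_l)+o(1),\qquad0\le u\le T.
\end{equation}
Here the phases $\phi_l$ and the weights $\pi_l\ge0$ depend on $t$, and $\sum\pi_l=1$. The mean of $2^p\cos^{2p}$ is $\frac32$ for $p=2$ and $\frac52$ for $p=3$. Jensen's inequality therefore gives
\[
\int_t^{t+T}\kappa^p\le(p-\tfrac12)T+c+o(1),
\]
with $c$ independent of $T$. Sum over windows and let $T\to\infty$ to get $\limsup\M[J]\le p-\frac12$. Both bounds now follow from \eqref{eq:master}.
\end{proof}

\subsection{Sharpness of the constants}\label{app:sharp}

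\begin{proof}[Proof of the remaining claims in Theorems~\ref{thm:main} and~\ref{thm:nondeg}]
Let $f(X)=\sum\varphi(X_{ij})$, with $\varphi$ even and convex and $\varphi(0)=0$. For $N\in\{1,mn\}$, take a solution with positive energy of
\[
\dot x=v,\qquad\dot v\in-\partial\varphi(x)-\frac{s^2}{N(s+\eps)}\,v,\qquad\mu\dot s=Nv^2-\alpha\mu s,\qquad s(0)=0 .
\]
If $N=1$, set $(X_{11},P_{11})=(x,v)$ and $R_1=C_1=s$, with all other entries zero. If $N=mn$, set $(X_{ij},P_{ij})=(x,v)$, $R_i=s/m$ and $C_j=s/n$ for all $i,j$. Both constructions solve \eqref{eq:sys}. For $\eps=0$ they also satisfy the iKFAD equation $\dot{\tilde\xi}_{ij}=P_{ij}^2/\mu-\alpha\tilde\xi_{ij}$.

For these solutions $D=s^2K/(N(s+\eps))$. Hence $J=\kappa y^{p-1}/N+o(1)$, and \eqref{eq:filter} gives
\[
\M[J]=\frac1N\,\M[y^p]+o(1).
\]

\smallskip\emph{The constant objective.}
For $\varphi=0$ and $N=1$ we have $\kappa=2$, so $y\to2$ by \eqref{eq:y}. Thus $\M[J]\to2^p$, and the lower constants of Theorem~\ref{thm:main} are attained.

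\smallskip\emph{The $\ell^1$ norm.}
Let $\varphi(x)=|x|$ and $N=mn$, and put $g=\langle X,P\rangle/\E$. Since $|X|\le f(X)\le\E$, we have $g\to0$. Since $\langle G,X\rangle=f(X)=\E-K/2$, we have $\dot g=\frac32\kappa-1+o(1)$. By \eqref{eq:y}, the function $\hat y=y-\frac23\alpha g$ satisfies
\[
\dot{\hat y}=\alpha\bigl(\tfrac23-\hat y\bigr)+o(1).
\]
Thus $y\to\frac23$ and $\M[J]\to(2/3)^p/(mn)$, so the upper constants of Theorem~\ref{thm:main} are attained.

\smallskip\emph{The quadratic.}
Let $\varphi(x)=\frac12\omega^2x^2$. The active entries share one phase, so \eqref{eq:modes} becomes $\kappa(t+u)=1+\cos(2\omega u+\phi)+o(1)$. Solving \eqref{eq:y} on $[t,t+T]$ gives
\[
y(t+u)=1+\sqrt\nu\cos(2\omega u+\phi')+O(\mathrm e^{-\alpha u})+o(1).
\]
Summing over windows and letting $T\to\infty$, we find $\M[y^2]\to1+\nu/2$ and $\M[y^3]\to1+3\nu/2$. With \eqref{eq:master} this proves \eqref{eq:exact}. The lower constants of Theorem~\ref{thm:nondeg} are approached with $N=1$ and $\omega\to0$, and the upper constants with $N=mn$ and $\omega\to\infty$.
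\end{proof}

\subsection{Bounds uniform in the stabiliser}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Here $s=\bar s$. Say that level $e$ is \emph{reached} by time $\tau$ if $\E\le e$ and $\alpha\mu s\le4e$ on $[\tau,\infty)$. By \eqref{eq:basic}, $\alpha\mu s\le2\E(0)$ at all times, so level $\E(0)$ is reached by time $0$.

\smallskip\emph{Halving the energy.}
Suppose that level $e$ is reached by time $\tau$, and put
\[
T=c_3\Bigl(T_0+\frac{mn\,\alpha\mu}e+\frac{mn\,\alpha^2\mu^2\eps}{e^2}\Bigr),
\]
where $c_3$ is a large absolute constant. Assume that $\E(\tau+T)>e/2$. All integrals in this step are over $[\tau,\tau+T]$. We have $\int D<e/2$, and \eqref{eq:xi} gives $\int|\tilde\xi\odot P|\le2e\sqrt{T/(\alpha\mu)}$. Apply Lemma~\ref{lem:virial} with $S=\operatorname{argmin}f$, so that $\eta=0$ and $|Y|\le\Delta$. This gives
\[
\frac32\int K\ge Te\left(\frac12-\frac{2\sqrt2\,\Delta}{T\sqrt e}-\frac{2\Delta}{\sqrt{\alpha\mu T}}\right)
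\ge Te\left(\frac12-\frac{\sqrt2}{c_3}-\frac2{\sqrt{c_3}}\right),
\]
because $T\ge c_3(\Delta^2/(\alpha\mu)+\alpha\mu/e)\ge2c_3\Delta/\sqrt e$. For large $c_3$ it follows that $\int K\ge Te/4$.

Now use Lemma~\ref{lem:entropy} with $k=e/4$ and $A=16$. We have $T\ge c_3\log(2mn)/\alpha$ and
\[
\frac1\lambda=\frac{4mn\,\alpha\mu}e+\frac{16mn\,\alpha^2\mu^2\eps}{e^2}\le\frac{16T}{c_3}.
\]
For large $c_3$ the lemma gives $\int D\ge\lambda kT/2\ge c_3e/128>e/2$, a contradiction. Hence $\E(\tau+T)\le e/2$. From then on $K\le e$, so \eqref{eq:basic} gives $\alpha\mu s\le2e$ after a further time $(\log3)/\alpha$. At that point level $e/2$ has been reached.

\smallskip\emph{Iteration.}
Let $e_\ell=2^{-\ell}\E(0)$. Summing geometric series shows that, for an absolute constant $c_4$, level $e_\ell$ is reached by time
\begin{equation}\label{eq:time}
c_4\Bigl(\ell T_0+\frac{mn\,\alpha\mu}{e_\ell}+\frac{mn\,\alpha^2\mu^2\eps}{e_\ell^2}\Bigr).
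\end{equation}
Given $t>0$, set
\[
\Gamma=\max\Bigl\{\frac{3c_4mn\,\alpha\mu}t,\ \alpha\mu\sqrt{\frac{3c_4mn\,\eps}t},\ 2^{-t/(3c_4T_0)}\E(0)\Bigr\}.
\]
If $\Gamma<\E(0)$, take the largest $\ell$ with $e_\ell\ge\Gamma$. Each of the three terms in \eqref{eq:time} is then at most $t/3$, so
\[
\E(t)\le2\Gamma,\qquad\alpha\mu s(t)\le8\Gamma .
\]
These bounds also hold if $\Gamma\ge\E(0)$. They prove \eqref{eq:finite} and, together with $\E\le\E(0)$, the upper bound in \eqref{eq:cross}.

\smallskip\emph{Uniform lower bound.}
Let $\eps\in[0,1]$. In this step, constants depend only on $m,n,\alpha,\mu,\Delta,\E(0)$. The bound on $s$ provides such a constant $\tau_1$ with $s\le\alpha/4$ on $[\tau_1,\infty)$. On $[0,\tau_1]$, \eqref{eq:xi} gives $\E\ge\E(0)\exp(-4\E(0)\tau_1/(\alpha\mu))$, so $y\le c$ there. For $t\ge\tau_1$, \eqref{eq:y} gives $\dot y\le2\alpha-\alpha y/2$. Hence $s\le c\E$ at all times.

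By \eqref{eq:xi}, $D\le c\E^2$, and also $D\le c\E^3/\eps$ when $\eps>0$. Integration yields
\[
\frac1{\E(t)}\le c(1+t),\qquad\frac\eps{\E(t)^2}\le c(1+t).
\]
Together these give the lower bound in \eqref{eq:cross}.
\end{proof}

\end{document}
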